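# Minimax-Optimal Reinforcement Learning of Near-Optimal Policies at Every Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows one trajectory in an unknown Markov decision process, without resets, and must then name a policy that is near-optimal from every state. Pivazyan and Shoham gave a polynomial bound for this task that does not involve the discount rate. We determine the polynomial. With $n$ states, $m$ actions, diameter $D$, value span $H$ and discount rate $\alpha$, the number of steps needed for normalized accuracy $\epsilon$ is, up to logarithms,
$$nm\Big[D+\frac{H\,(1+(1-\alpha)D)}{\epsilon^2}\Big].$$
The bound holds over the whole range of $\epsilon$. Our algorithm runs in polynomial time, knows neither $D$ nor $H$, and explores without looking at the rewards. One trajectory serves all $\alpha\in[0,1]$ at once. The same guarantee holds in common-payoff stochastic games, and in zero-sum stochastic games under self-play.

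## 1 Introduction

In offline learning, in the sense of [Pivazyan & Shoham 2002], an agent is judged by the policy it reports and not by the rewards it collects while learning. The agent has no simulator and no reset, and the policy must be good from every initial state. The main theorem of that paper bounds the cost of discounted learning by an unspecified polynomial in the size of the problem, the accuracy, the confidence and a navigation parameter.

Later work on this problem has concentrated on average reward [Tuynman, Degenne & Kaufmann 2024; Wang 2026]. For discounted problems the best worst-case bound we know comes from imitating a simulator, which costs a trip across the state space for every sample.

We find the exact dependence on the discount rate, up to logarithms. A simulator needs about $nmH/\epsilon^2$ samples. A single trajectory multiplies this by $1+(1-\alpha)D$, which amounts to one trip per effective horizon, and adds $nmD$. Both costs are unavoidable. In the worst case over $H$ the complexity is $nmD/\epsilon^2$ at *every* discount rate, so a short horizon does not help. For fixed $H$, heavier discounting makes learning harder.

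Section 2 fixes the setting. Section 3 gives the algorithm and the matching bounds for one player. Sections 4 and 5 treat zero-sum and common-payoff games.

## 2 Background

The dependence on the discount rate is sensitive to how values are scaled, so we state our conventions in full. The letters $C,c$ denote positive absolute constants that may change between uses. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The notation $\tilde O$ hides powers of $\ln(nmDH/\epsilon\delta)$, and $\operatorname{sp}f=\max f-\min f$.

### 2.1 Markov Decision Processes

**Definition 2.1** A Markov decision process (MDP) has a set $S$ of $n$ states and $m$ actions, hence $d=nm\ge2$ pairs $z=(s,a)$. Playing $z$ produces an *outcome* $(r,s')\in[0,1]\times S$ from an unknown law $p_z$. We write $p_zf$ for the mean of a function $f$ of the outcome. A function on $S$ is evaluated at $s'$.

**Definition 2.2** The *diameter* $D$ is the least number $\ge1$ such that from any state, any other state can be reached in expected time at most $D$ under some policy. We assume $D<\infty$.

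**Definition 2.3 (Value)** For $\alpha<1$ let $J_\alpha^\pi(s)=(1-\alpha)E_s^\pi\sum_{t\ge0}\alpha^tr_t$. Let $J_1^\pi(s)$ be the lower limit of the expected average reward. Write $J^*_\alpha$ for the optimal value. A stationary policy is *$\epsilon$-optimal* if $J^\pi_\alpha(s)\ge J^*_\alpha(s)-\epsilon$ for all $s$.

One Bellman equation covers both criteria:
$$g+v(s)=\max_a\,p_{s,a}(r+\alpha v),\qquad \min v=0.\tag{1}$$
A solution gives $J_\alpha^*=g+(1-\alpha)v$. For $\alpha<1$ it is unique, and $v+g/(1-\alpha)$ is the usual unnormalized value. For $\alpha=1$ we take a solution with the least $\max v$. Put
$$H_\alpha=1+\max v,\qquad Q_\alpha=H_\alpha\,(1+(1-\alpha)D).$$
In an MDP,
$$H_\alpha\le1+\min\{D,1/(1-\alpha)\},\qquad\text{and hence}\qquad Q_\alpha\le4D.\tag{2}$$
Indeed, for $\alpha<1$, travelling from $s$ to $s'$ in time $\tau$ shows that $J^*_\alpha(s)\ge E[\alpha^\tau]J^*_\alpha(s')\ge J^*_\alpha(s')-(1-\alpha)D$. Limit points of $(g,v)$ as $\alpha\to1$ settle the case $\alpha=1$.

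### 2.2 Stochastic Games

**Definition 2.4** In a stochastic game (SG) two players choose among $m_1$ and $m_2$ actions. We put $m=m_1m_2$ and $z=(s,a_1,a_2)$. The diameter $D$ is that of the MDP whose actions are the joint actions. In a *common-payoff* SG both players maximize $r$. In a *zero-sum* SG the second player minimizes it.

In a zero-sum SG the policies $\pi,\phi$ may randomize. The maximum in (1) is replaced by $\operatorname{val}_s$, the value of the matrix game at $s$. This equation has a unique solution for $\alpha<1$ [Shapley 1953]. Statements about $\alpha=1$ apply whenever it has a solution. We define $J^*_\alpha$, $H_\alpha$ and $Q_\alpha$ from the solution as before. An MDP is the case $m_2=1$.

## 3 Single Player Reinforcement Learning

The bounds of [Pivazyan & Shoham 2002] use the *spectral radius* $r_s$: any two states are joined by a controlled path of probability at least $1/r_s$. Such a path can be taken simple and retried after each failure, so $D\le nr_s$. A chain in which each step succeeds with probability $1/2$ has $D=O(n)$ and exponential $r_s$. We therefore work with $D$.

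For average reward that paper also allows $r_s$ to be replaced by the mixing time of the optimal policy. This is not possible for stationary policies judged by their long-run value. Take two states that swap with probability $\rho$ under both actions, where in each state an unknown action pays 1 and the other pays 0. The optimal policy earns its average from the first step. Yet it takes about $1/\rho$ steps to see the second state, and a wrong guess there loses $1/2$.

Our agent does not sample all pairs equally. It aims for the following condition, a form of G-optimal design. It is used for episodic problems in [Li et al. 2024; Ridel & Cohen 2026] and for average reward in [Wang 2026].

**Definition 3.1** A *flow* is a distribution $\mu$ on pairs with $\sum_a\mu(s,a)=\sum_z\mu(z)p_z(s)$ for all $s$. A positive vector $N$ is a *$\kappa$-design* if $\sum_z\mu(z)/N(z)\le\kappa$ for every flow $\mu$.

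By linear programming duality, this holds exactly when some $w:S\to\mathbb R$ satisfies
$$1/N(z)+p_zw-w(s)\le\kappa\quad\text{for all }z=(s,a).\tag{3}$$
Any such $w$ has $\operatorname{sp}w\le\kappa D$, because it grows by at most $\kappa$ per step in expectation on the way to its maximizer.

The argument has three parts. We first collect, in $T$ steps, independent samples whose counts form an $O(d\ln T/T)$-design. We then turn a design into policies. Finally we prove the lower bound.

We begin with a measure of how well a sample represents its law. For a sample $X$, let $Xu$ be the sample mean of $u$.

**Theorem 3.1 (Discrepancy)** *Let $X$ consist of $k$ independent states with law $p$. For $u:S\to[-1,1]$ let $\ell(X,u)$ be the least $x\ge0$ such that*
$$|Xu-pu|\le\tfrac1{30}pu^2+\tfrac xk,\qquad Xu^2\le2pu^2+\tfrac xk,\qquad pu^2\le2Xu^2+\tfrac xk.$$
*For fixed $u$ we have $P(\ell>x)\le4e^{-x/30}$ and $Ee^{\ell/60}\le4$. Moreover $|\ell(X,u)-\ell(X,u')|\le6k\|u-u'\|_\infty$.*

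**Proof:** Apply Chernoff's method with the bounds $pe^{\pm u/30}\le\exp(\pm pu/30+pu^2/900)$, $pe^{u^2}\le\exp(2pu^2)$ and $pe^{-u^2}\le\exp(-pu^2/2)$. Integrating the tail gives the moment bound. The last claim follows from $|u^2-u'^2|\le2|u-u'|$. ■

An exploring agent reuses its samples for many value functions that depend on those samples. Guarding against all possible value functions costs an extra factor $n$. We instead check the samples against a holdout, as in [Dwork et al. 2015], and throw away those that fail.

Fix a budget $T$ and set
$$I=\lceil\log_2T\rceil,\quad L=C_1I^2,\quad\Lambda=20L,\quad K=C_2dI^3,\quad M=3dI.$$
Here $C_1$ is a large integer constant and $C_2$ is an integer constant large compared with $C_1$. Let $\Gamma\ge2$ be an integer with $16\Gamma K\le T$, and let $\beta=1-1/\Gamma$. In particular $T$ is large and $4M\le T$.

**Algorithm 3.1 (Learner)** Each pair has a *level* $i(z)$, initially 0. Put $b(z)=2^{-i(z)}$ and $k(z)=\Lambda2^{i(z)}$. A *stage* of $z$ is a period between changes of its level. At a positive level the pair holds a *block*, consisting of two samples $X_z,Y_z$ of $k(z)$ successors each. Let $V:S\to[0,1]$ solve
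$$V(s)=\max_{z=(s,a)}\{b(z)+(1-b(z))\beta X_zV\},\tag{4}$$
where the expression in braces is 1 at level 0. An *explorer* uses (4) at all states. A *navigator* has a goal $s_0$ and uses $V(s_0)=1$ there. With $u=V-V(s)$, the block of $z=(s,a)$ *passes* if
$$|X_zu-Y_zu|\le\tfrac2{15}Y_zu^2+3L/k(z).$$
One episode goes as follows.

1. Label the episode X or Y by a fair coin.
2. Follow a maximizing policy of (4). Stop after $8\Gamma$ steps, or when the values $b(z)$ of the plays made add up to at least 1, or when a navigator reaches its goal.
3. *Promote* by one level each pair played at least $8k(z)$ times in the X-episodes of its current stage. Its new block consists of the first $2k(z)$ successors from those episodes and the first $2k(z)$ from the Y-episodes of the stage. If the latter are too few, declare a *shortage*.
4. Recompute $V$. While some block fails, *discard* the first such block, return its pair to level 0, and recompute $V$.

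The learner aborts at a shortage, at its $d$-th discard, or when asked for more than $K$ episodes.

Theorem 3.1 gives two facts about the test. A block passes if $\ell(X_z,u)$ and $\ell(Y_z,u)$ are both at most $L$. A block that passes satisfies
$$|X_zV-p_zV|\le\tfrac13p_zu^2+e(z),\qquad e(z)=\frac{3L+2\ell(Y_z,u)}{k(z)}.\tag{5}$$
At level 0 we put $e(z)=0$.

For the analysis, draw in advance an independent infinite *stack* of successors for every learner, pair, stage number and label. Each transition is read from the stack of the current stage and label. We study the *ideal* learner, which at a shortage reads the missing entries from the stack and continues. Given the past, its next episode is a true trajectory of the MDP and is independent of its label. Unless we say otherwise, the starting state of an episode and the decision to play it may depend on the past in any way.

The *record* is the list of promotions and discards. Blocks have size at most $T$ and levels are at most $I$, so a record has at most $2dI+d\le M$ entries. Hence there are at most $(2d+1)^M\le T^M$ possible records. A prefix of a record determines which blocks are held, and so determines $V$ as a function of their X-stacks. For a block $B$, let $\ell_B$ be the largest value of $\ell(Y_z,u)$ over the prefixes at which $B$ is held.

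The next proof combines three known devices: a union bound over update histories [Zhang et al. 2024], pinning the value of one state [Agarwal, Kakade & Yang 2020], and counting resampling steps [Moser & Tardos 2010].

**Theorem 3.2 (Few Discards)** *For an ideal learner, a shortage has probability at most $1/T$, and so does a $d$-th discard. Also $E\sum_B\ell_B\le360\,dI^2$.*

**Proof:** *Shortages.* Consider one stage of $z$, at level $i$, and let $N_X,N_Y$ count its plays under the two labels. An episode plays $z$ at most $2^i$ times, and $(e^y+e^{-2y})/2\le1$ on $[0,1/4]$. Thus $\exp\big((N_X-2N_Y)/2^{i+2}\big)$ is a supermartingale. At a shortage it exceeds $e^\Lambda$, which has probability at most $e^{-\Lambda}$. Sum over at most $d(M+1)\le T^2$ choices of pair and stage number.

*Discards.* Fix a record with $d$ discards. Let $E_j$ be the event that the $j$-th discarded block fails for the $V$ of the preceding prefix. This is an event about the stacks alone.

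Suppose the block belongs to $(s,a)$ and has size $k$. Let $V^\theta$ solve the same equations with the one at $s$ replaced by $V^\theta(s)=\theta$. Then $V^\theta$ does not depend on this block, $\|V^\theta-V^{\theta'}\|_\infty\le|\theta-\theta'|$, and $V=V^{V(s)}$. So on $E_j$, one of the block's two samples has discrepancy above $L-12$ for some $V^\theta-\theta$ with $\theta\in\{0,1/k,\dots,1\}$. Given all other stacks, this has probability at most
$$8(T+1)e^{-(L-12)/30}\le e^{-L/40}.$$
A discarded block is never held again, so $E_{j+1},\dots,E_d$ do not depend on its stacks. Integrating out the discarded blocks in order gives $P(E_1\cap\dots\cap E_d)\le e^{-dL/40}$. The sum over records is at most $\exp(3dI^2-dL/40)\le1/T$.

*Holdouts.* Fix a record and condition on the X-stacks. Its at most $M$ variables $\ell_B$ are then independent, and $Ee^{\ell_B/60}\le4M$. Summing over records, the actual record satisfies $E\exp(\sum_B\ell_B/60)\le T^M(4M)^M\le T^{2M}$. Jensen's inequality finishes the proof. ■

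**Theorem 3.3 (Progress)** *For an ideal learner and some $G\le CdIL$,*
$$E\sum_{\text{episodes}}\Big[V(\text{first state})-\tfrac1{100}-2\cdot\mathbf 1\{\text{goal reached}\}\Big]\le G.$$

**Proof:** When $z=(s,a)$ is played, let $V'$ equal $V(s')$ with probability $\beta$ and 0 otherwise. Put $\sigma^2=E(V'-V(s))^2$, so that $\sigma^2\ge\beta p_zu^2$. All blocks pass during an episode. For a maximizing action, (4) and (5) give
$$EV'-V(s)\ge-b(z)-e(z)-\sigma^2/3.$$
This also holds at level 0, where $b(z)=1$. With $\Phi(x)=x+x^2$ we get
$$\beta p_z\Phi(V)-\Phi(V(s))=(1+2V(s))(EV'-V(s))+\sigma^2\ge-3(b(z)+e(z)).$$
At the end $\tau$ of the episode, the three stopping conditions give
$$\beta^\tau\Phi(V(s_\tau))\le2e^{-8}+2\sum_{t<\tau}b(z_t)+2\cdot\mathbf 1\{\text{goal reached}\}.$$
By optional stopping, the bracket in the theorem has conditional mean at most that of $5\sum_{t<\tau}(b(z_t)+e(z_t))$.

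Labels are fair and independent of the episodes. So the expected total of $b+e$ is twice its expected total over X-episodes. A stage contains at most $9k(z)$ plays of $z$ in X-episodes. They contribute at most $9(\Lambda+3L+2\ell_B)$, with $\ell_B=0$ at level 0. There are at most $d+M$ stages, and Theorem 3.2 bounds $E\sum\ell_B$. ■

**Theorem 3.4 (Optimism)** *Let $\Gamma\ge2D$. Each of the following holds with probability at least $1-1/T$.*

*(a) An ideal navigator has $V\ge1/8$ at all states and times.*

*(b) Let an ideal explorer start every episode at $s_0$, and let it run until it aborts or an episode ends with $V(s_0)\le1/8$. In the latter case its play counts form a $\kappa_0$-design, where $\kappa_0=4/(\Lambda\Gamma)$.*

**Proof:** (a) Let $W(s)=\max_\pi E_s^\pi\beta^\tau$, where $\tau$ is the time to reach $s_0$. Then $W\ge1-D/\Gamma\ge1/2$. Each $s\ne s_0$ has a pair $z$ with $W(s)=\beta p_zW$. Put $U=W^2/2$ and $u=U-U(s)$. Since $|u|\le|W-W(s)|$,
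$$\beta p_zU-U(s)\ge\tfrac\beta2\,p_z(W-W(s))^2\ge\tfrac\beta2\,p_zu^2.$$
These functions $u$ are not random. So with probability at least $1-4T^3e^{-L/30}\ge1-1/T$, they have discrepancy at most $L$ on every initial segment, of length at most $T$, of every relevant X-stack. Then $\beta X_zU\ge U(s)-b(z)/20$. As $U\le1/2$,
$$b(z)+(1-b(z))\beta X_zU\ge\beta X_zU+b(z)/2\ge U(s).$$
The resulting inequality is trivial at level 0, and $U(s_0)\le1$. The navigator's equations define a monotone contraction, so $V\ge U\ge1/8$.

(b) We first show that every $\ell_B$ is at most $L$. All episodes start at $s_0$, so the Y-stacks affect the record only through the tests. Fix a pair and a stage number, and let $B$ be the block built from that stage. Consider a modified explorer that never tests $B$. Its record and its functions $V$ are independent of the Y-stack of $B$. They agree with those of the original explorer for as long as the original holds $B$. Hence $P(B\text{ is built and }\ell_B>L)\le4Me^{-L/30}$, and these probabilities sum to at most $1/T$.

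Outside this event $e(z)\le b(z)/4$. Take the final $V$, a state with $V(s)\le1/2$, and any pair $z$ at $s$. By (4), the level of $z$ is positive and $\beta X_zV\le1/2$, so $V(s)\ge\beta X_zV+b(z)/2$. In the notation of the previous proof, (5) gives $EV'-V(s)\le\sigma^2/3-b(z)/4$. With $\Psi(x)=3x-x^2$,
$$\beta p_z\Psi(V)-\Psi(V(s))=(3-2V(s))(EV'-V(s))-\sigma^2\le-b(z)/2.\tag{6}$$
Suppose the set $\{V>1/2\}$ were nonempty. Steer to it from $s_0$ in expected time at most $D$. Then (6) gives $\Psi(V(s_0))\ge\frac12\Psi(\frac12)=\frac58$, whereas $\Psi(V(s_0))\le\frac38$.

So (6) holds for all pairs. Since $\Psi\le2$, it implies $b(z)/2+p_z\Psi(V)-\Psi(V(s))\le2/\Gamma$. Multiplying by $2/\Lambda$ gives (3) for the vector $k$, with $\kappa=\kappa_0$. Each pair has been played at least $k(z)$ times. ■

The counts reached by an explorer depend on its own samples. We remove this dependence by fixing the counts in one set of runs and taking the samples from another.

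**Algorithm 3.2 (Sampling)** Given $T$ and $\delta$, let $R=32\lceil\ln(8d/\delta)\rceil$ and $\Gamma=\lfloor T/(64RK)\rfloor$. Let $s_0$ be the current state. A *run* starts at $s_0$ with a new explorer and a new navigator. While the explorer has $V(s_0)>1/8$, it plays one episode, and then the navigator plays episodes until the agent is at $s_0$. The run also ends if either learner aborts.

1. Perform $R$ runs. Whenever a run ends away from $s_0$, start new navigators one after another until one reaches $s_0$.
2. Let $N(z)$ be $R/8$ times the median (the $(R/2)$-th smallest) of the $R$ play counts of $z$.
3. Perform $R$ more runs in the same way. Return the first $N(z)$ outcomes of each $z$ observed in this step.

Nothing is returned if $\Gamma<2$, if the $T$ steps run out, if some $N(z)$ is 0, or if some pair has too few outcomes.

Extend the outcomes of each pair in step 3 by virtual draws. Conditionally on step 1, the first $N(z)$ of them are independent samples from $p_z$, independently over $z$. The returned data, if any, equal these samples. All later probability statements refer to them, so we never condition on the success of step 3.

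**Theorem 3.5 (Sampling Complexity)** *If $T\ge CdD\ln^3T\,\ln(d/\delta)$, then with probability at least $1-\delta/2$ Algorithm 3.2 returns data, and $N$ is a $\kappa$-design with $\kappa\le Cd\ln T/T$.*

**Proof:** The hypothesis gives $\Gamma\ge2D$. Consider one run with ideal learners. By Theorem 3.3 the explorer plays at most $9G$ episodes in expectation. The navigator reaches its goal at most once per explorer episode. By Theorems 3.3 and 3.4(a) it plays at most $9(G+18G+1)$ episodes in expectation. Here the term 1 covers the failure of 3.4(a), since $K\le T$.

Choose $C_2$ so that $K\ge2000G$. Markov's inequality and Theorems 3.2 and 3.4 then show that, with probability at least $0.9-6/T\ge7/8$, the real run does not abort and its counts form a $\kappa_0$-design. Call such a run *good*. In the same way, a navigator started between runs arrives with probability at least $7/8$.

Ignore the budget for the moment. Except with probability $e^{-R}$, at most $4R$ navigators are needed between runs. The total time is then at most $2R\cdot16\Gamma K+4R\cdot8\Gamma K\le T$.

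The count vectors of the runs are independent copies of one vector $\tilde N$. Define its quartiles by
$$q_-(z)=\min\{j:P(\tilde N(z)\le j)\ge\tfrac14\},\qquad q_+(z)=\max\{j:P(\tilde N(z)\ge j)\ge\tfrac14\}.$$
For each $z$, a run is good and has $\tilde N(z)\le q_-(z)$ with probability at least $1/8$. Hence $q_-(z)\ge1$, and for every flow $\mu$,
$$\frac18\sum_z\frac{\mu(z)}{q_-(z)}\le E\Big[\mathbf 1\{\text{good}\}\sum_z\frac{\mu(z)}{\tilde N(z)}\Big]\le\kappa_0.$$
By Hoeffding's inequality, two things hold for all $z$ except with probability $3de^{-R/32}$. The median lies in $[q_-(z),q_+(z)]$, and at least $R/8$ runs of step 3 play $z$ at least $q_+(z)$ times. Then there are enough outcomes, and $N$ is a $(64\kappa_0/R)$-design. Finally $64\kappa_0/R\le CK/(LT)\le Cd\ln T/T$ and $4de^{-R/32}\le\delta/2$. ■

We turn to planning. Let the counts $1\le N(z)\le T$ be fixed and put $\zeta=6\ln(T/\delta)$. As in [Zurek, Zamir & Chen 2025], we adapt to the unknown span through a lower confidence bound that is monotone and commutes with constants. We use a betting bound of the kind studied in [Waudby-Smith & Ramdas 2024].

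**Definition 3.2** Let $o_1,\dots,o_{N(z)}$ be the outcomes of $z$ and let $f$ be continuous on $[0,1]\times S$. Call $y$ *admissible* if for some $\lambda\ge0$ the function $1+\lambda(f-y)$ is nonnegative everywhere and $\prod_i(1+\lambda(f(o_i)-y))\ge e^\zeta$. Let $F_z(f)$ be the supremum of the admissible $y$.

Directly from the definition, $F_z$ is monotone, $F_z(f+t)=F_z(f)+t$ for constant $t$, and $\min f\le F_z(f)\le\max f$. In particular $F_z$ is 1-Lipschitz in the supremum norm.

**Theorem 3.6 (Betting Bound)** *Fix $f$ and $z$, and write $N=N(z)$.*

*(a) $P(F_z(f)>p_zf)\le(N+1)e^{-\zeta}$.*

*(b) If $\lambda>0$, $\lambda\operatorname{sp}f\le1/4$ and $N\ge32\zeta$, then with probability at least $1-e^{-\zeta}$,*
$$\lambda F_z(f)\ge\lambda p_zf-4\operatorname{Var}_z(\lambda f)-4\zeta/N.$$

**Proof:** (a) On this event $y=p_zf$ is admissible. If $p_zf=\min f$, the product is almost surely 1, so assume otherwise. Put $x_i=(f(o_i)-\min f)/(p_zf-\min f)$. For some $t\in[0,1]$ the product equals
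$$\prod_i(1-t+tx_i)=\sum_{j=0}^N\binom Njt^j(1-t)^{N-j}A_j\le\sum_{j=0}^NA_j,$$
where $A_j$ is the average of the products of $j$ distinct $x_i$. Each $A_j$ has mean 1. Apply Markov's inequality.

(b) Let $\sigma^2=\operatorname{Var}_z(\lambda f)$ and $t=4\sigma^2+4\zeta/N\le1/4$. Put $y=p_zf-t/\lambda$ and $u=\lambda(f-y)\ge-1/4$. Then
$$p_z\frac1{1+u}\le p_z(1-u+2u^2)=1-t+2\sigma^2+2t^2\le1-2\zeta/N.$$
Markov's inequality for the reciprocal of the product shows that $y$ is admissible with probability at least $1-e^{-\zeta}$. ■

We state the planner for zero-sum SGs. This covers MDPs, and the symmetry between the players will provide a stopping rule.

**Algorithm 3.3 (Planning)** The input is the data and any $\alpha\in[0,1]$.

1. Let $\gamma$ be the largest element of $\{0,\frac1T,\dots,1-\frac1T\}$ that is at most $\alpha$.
2. Solve $\hat V(s)=\operatorname{val}_s[F_z(r+\gamma\hat V)]$. Let $\pi_\alpha(s)$ be a maximin strategy of this matrix, pure in an MDP.
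3. Put $J^-_\alpha(s)=(1-\alpha)\hat V(s)+(\alpha-\gamma)\min\hat V-2/T$.
4. Repeat steps 2 and 3 with the players exchanged and rewards $1-r$. Call the results $\phi_\alpha$ and $1-J_\alpha^+$.

The map in step 2 is a monotone $\gamma$-contraction, and $0\le\hat V\le T$. Value iteration, with bisection for $F_z$, solves it to any inverse polynomial precision in time polynomial in $T$. We analyze the exact solution. Subtracting a further $1/T$ in step 3 covers the rounding.

**Theorem 3.7 (Certificate I)** *With probability at least $1-\delta/8$, we have $J_\alpha^{\pi_\alpha,\phi}\ge J^-_\alpha$ for all $\alpha\in[0,1]$ and all opponent policies $\phi$, including history-dependent ones.*

**Proof:** For each $\gamma$ and $s$, pin the value at $s$ to a multiple $\theta\in[0,T]$ of $1/T$, as in Theorem 3.2. The resulting $\hat V^\theta$ is independent of the data at $s$. By Theorem 3.6(a), $F_z(r+\gamma\hat V^\theta)\le p_z(r+\gamma\hat V^\theta)$ for all $\gamma,s,\theta$ and all $z$ at $s$, except with probability $4T^5e^{-\zeta}\le\delta/8$.

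Some $\hat V^\theta$ is within $1/T$ of $\hat V$, so $F_z(r+\gamma\hat V)\le p_z(r+\gamma\hat V)+2/T$. Put $\hat v=\hat V-\min\hat V\ge0$ and $\hat g=(1-\gamma)\min\hat V-2/T$. Under $\pi_\alpha(s)$ and any action of the opponent,
$$\hat g+\hat v(s)\le E[r+\gamma\hat v(s')]\le E[r+\alpha\hat v(s')].$$
Summing along the trajectory gives $J_\alpha^{\pi_\alpha,\phi}\ge\hat g+(1-\alpha)\hat v=J^-_\alpha$. ■

**Theorem 3.8 (Certificate II)** *Let $N$ be a $\kappa$-design with $\zeta\kappa D\le1/800$. With probability at least $1-\delta/8$, we have $J^-_\alpha\ge J_\alpha^*-C\sqrt{\zeta\kappa Q_\alpha}$ for all $\alpha\in[0,1]$.*

**Proof:** We build nonrandom functions that lie below $\hat V$. Fix a grid point $\gamma$ and an integer $h\in[1,T]$. Put
$$\Delta=4\zeta\kappa(1+(1-\gamma)D),\qquad\lambda=\sqrt{\Delta/h},$$
and suppose that $\lambda h=\sqrt{h\Delta}\le1/200$.

Consider the functions $W$ with $\operatorname{sp}W\le h$ and $W(s)\le\operatorname{val}_s[p_z(r+\gamma W)]$ for all $s$. This family contains 0, is bounded above by $1/(1-\gamma)$, and is closed under pointwise suprema. Let $W$ be its largest member. Write $W=v+g/(1-\gamma)$ with $\min v=0$. Then $g\ge0$ and $g+v(s)\le\operatorname{val}_s[p_z(r+\gamma v)]$.

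Fix $s$, a maximin strategy of this last matrix, and an action of the opponent. Let $E$ and $\operatorname{Var}$ refer to the resulting random pair $z$ and its outcome. A prime denotes evaluation at $s'$. Take $w$ from (3) with $\max w=0$, and put $x=\lambda v$ and $y=-4\zeta w$. Both take values in $[0,1/200]$. Since $y\le4\zeta\kappa D$,
$$E[\lambda r+\gamma x']-x(s)\ge\lambda g,\qquad\gamma Ey'-y(s)\ge4\zeta E[1/N(z)]-\Delta.\tag{7}$$
For any function $\xi$ on $S$,
$$\gamma E\xi'^2\ge\gamma\operatorname{Var}\xi'+(\gamma E\xi')^2\ge\gamma\operatorname{Var}\xi'+\xi(s)^2+2\xi(s)(\gamma E\xi'-\xi(s)).$$
By (7), $\gamma Ex'-x(s)\ge-\lambda$ and $\gamma Ey'-y(s)\ge-\Delta$. Therefore
$$\gamma Ex'^2-x(s)^2\ge\gamma\operatorname{Var}x'-2\lambda^2h,\qquad\gamma Ey'^2-y(s)^2\ge\gamma\operatorname{Var}y'-\Delta/100.\tag{8}$$

Define
$$U=(x+20x^2+y+20y^2)/\lambda,\qquad f=r+\gamma U(s').$$
Then $U\ge v$ and $\lambda\operatorname{sp}f\le1/4$. By (3), $1/N(z)\le2\kappa D\le1/(32\zeta)$. So the conclusion of Theorem 3.6(b) holds for all $\gamma,h,z$, except with probability $T^3e^{-\zeta}\le\delta/8$.

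The map $t\mapsto t+20t^2$ is $1.2$-Lipschitz on $[0,1/200]$. Splitting $\lambda f$ into three terms gives
$$E\operatorname{Var}_z(\lambda f)\le\operatorname{Var}(\lambda f)\le\lambda^2+5\gamma(\operatorname{Var}x'+\operatorname{Var}y').$$
Combine Theorem 3.6(b) with (7) and 20 times (8). The variances cancel, and so do the terms in $1/N(z)$. What remains is
$$\lambda\big(EF_z(f)-U(s)\big)\ge\lambda g-44\lambda^2h-2\Delta=\lambda\big(g-46\sqrt{h\Delta}\big),$$
where the data are held fixed and $E$ averages over $z$. This holds for every action of the opponent. Hence the map in step 2 does not decrease the function $U+(g-46\sqrt{h\Delta})/(1-\gamma)$. By monotonicity,
$$\hat V\ge W-46\sqrt{h\Delta}/(1-\gamma).\tag{9}$$

Now take any $\alpha$, its grid point $\gamma$, and its solution $(g_\alpha,v_\alpha)$ of (1). Let $h=\lfloor H_\alpha\rfloor\ge\max v_\alpha$. Since $N\le T$ we have $\kappa\ge1/T$, so $D\le T$ and $h\Delta\le8\zeta\kappa Q_\alpha$. If $8\zeta\kappa Q_\alpha>200^{-2}$, the claim is trivial because $J^*_\alpha-J^-_\alpha\le2$.

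Otherwise $h\le T$ and (9) applies. As $\alpha-\gamma\le1/T$, the function $v_\alpha+(g_\alpha-h/T)/(1-\gamma)$ belongs to the family above, so it is at most $W$. Substituting in step 3,
$$J^-_\alpha\ge(1-\alpha)v_\alpha+g_\alpha-\frac{h+2}T-46\sqrt{h\Delta}\ge J^*_\alpha-C\sqrt{\zeta\kappa Q_\alpha}.\qquad\blacksquare$$

The factor $1+(1-\alpha)D$ cannot be avoided. In the instance below, a region determines the value of its own states, yet the agent can spend only a small fraction of its time there. The tree and the two-state cells are adapted from [Jaksch, Ortner & Auer 2010].

**Theorem 3.9 (Lower Bound)** *Let $n\ge6$, $m\ge2$, $D\ge30\log_2n$, $\alpha\in[0,1]$, $2\le H\le1+\min\{D,1/(1-\alpha)\}$ and $\epsilon\le c$. Consider the MDPs with at most $n$ states, $m$ actions, diameter at most $D$ and $H_\alpha\le H$. Suppose that in each of them an algorithm takes at most $T$ steps and returns a deterministic $\epsilon$-optimal policy with probability at least $7/8$. Then*
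$$T\ge c\,nm\Big[D+\frac{H(1+(1-\alpha)D)}{\epsilon^2}\Big].$$

**Proof:** Let $k$ be a power of two with $n/6<k\le n/3$. We prove the two terms separately, starting with the second.

*The instance.* Put $\rho=15/D$, $q=\max\{\rho,(1-\alpha)/2\}$, $\eta=1/H$ and $\omega=3300\epsilon\le1/4$. There is a hub, where learning starts, and there are $k$ *cells* $\{(i,0),(i,1)\}$. A complete binary tree with $k-1$ nodes lets the agent choose a cell. A cell is always entered at a uniformly random one of its two states.

- From the hub, every action leads to the root with probability $\rho/2$ and to a uniformly random cell with probability $\rho/2$. Otherwise the agent stays.
- In cell $i$ the agent moves to the hub with probability $q$, has its bit redrawn with probability $\eta$, and otherwise stays.
- A redrawn bit equals 1 with probability $1/2$ under a secret action $a^*(i)$, and with probability $1/2-\omega$ under the other actions.

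The reward is the bit of the next state, or $1/2$ if that state is outside the cells. The secrets are independent and uniform.

A round trip from the hub takes at most $2.5/\rho$ expected steps, and can be made to pass any given state with probability at least $1/4$. Allowing for a first return to the hub, the diameter is at most $12.5/\rho\le D$.

Let $\nu=1-q-\eta$. Up to a shift, (1) is solved by $g=1/2$, $v=0$ outside the cells, and $v(i,1)=-v(i,0)=\nu/(2(1-\alpha\nu))$. Hence $H_\alpha\le1/(q+\eta)\le H$. A wrong action in a cell falls short in (1) by $\eta\omega/(1-\alpha\nu)$. This lies in $[\omega/33,\omega]$, because $\eta\le1-\alpha\nu\le(1-\alpha)+q+\eta\le33/H$.

*A good policy knows most secrets.* Evaluate a policy from a uniformly random cell state. Call a visit to a cell *random* if it is the initial one or comes directly from the hub. Let $f$ and $o$ be the fractions of time spent in random visits and at the hub, with time weighted as in Definition 2.3. They do not depend on the policy, and
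$$f\,(1-\alpha+\alpha q)=1-\alpha+\alpha\rho\,o/2.$$
If $q=(1-\alpha)/2$, then $f\ge2/3$. If $q=\rho$, then $f\ge o/2$. The other visits take a fraction at most $f$ and the tree at most $o/4$, so $f\ge1/5$.

During a random visit the cell is uniform and the bit is 0 with probability at least $1/2$. The loss of the policy is its time-weighted shortfall in (1). So it is at least $\omega/330$ times the fraction of states $(i,0)$ at which the policy is wrong. An $\epsilon$-optimal policy is therefore right at $9/10$ of these states.

*The secrets are expensive.* In $T$ steps the expected time spent in cells is at most $\rho T/q$. Put $t=10\rho T/(qk)$. On average over $i$, the time in cell $i$ exceeds $t$ with probability at most $1/10$.

Fix $i$ and the other secrets, and make the algorithm give up rather than exceed $t$ steps in cell $i$. Let $P_a$ be its law when $a^*(i)=a$, and $P_0$ its law when all actions in cell $i$ are wrong. By the chain rule,
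$$\mathrm{KL}(P_0\|P_a)\le4\eta\omega^2E_0[\text{plays of }a\text{ in cell }i].$$
These expectations sum to at most $t$. By Pinsker's and Jensen's inequalities, the secret is named with probability at most $1/m+\sqrt{2\eta\omega^2t/m}$. Thus
$$\tfrac78\cdot\tfrac9{10}\le\tfrac1{10}+\tfrac12+\sqrt{2\eta\omega^2t/m}.$$
This gives $T\ge c\,kmH(q/\rho)/\epsilon^2$, and $q/\rho\ge(1+(1-\alpha)D)/31$.

*The first term.* Take a binary tree with $k$ leaves, start at the root, and put $l=1+\log_2k$. Every action at a leaf returns to the root, except that one secret leaf pair leads to an extra state with probability $4l/D$. At the extra state a secret action returns to the root and the others stay. The reward is 0 on arrival at the extra state and 1 otherwise.

The diameter is at most $D$, $H_\alpha=1$, and a wrong action at the extra state loses 1. The agent makes at most $T/l$ plays at leaves. With uniform secrets it sees the extra state with probability at most $4T/(kmD)$. If it does not, it guesses right with probability at most $1/2$. So $T\ge3kmD/32$. ■

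We can now place these bounds among earlier ones.

- **Discounted reward.** One can combine the collector of [Tarbouriech et al. 2021] with span-based simulator bounds [Zurek & Chen 2026]. This takes $\tilde O(nmDH_\alpha/\epsilon^2+n^2mD^{3/2})$ steps. Our leading term is smaller by a factor of order $\min\{D,1/(1-\alpha)\}$, and our additive term by $n\sqrt D$. The instance-dependent guarantees of [Al Marjani, Garivier & Proutiere 2021] are asymptotic as $\delta\to0$.
- **Average reward.** The bound $\tilde O(nmD^2/\epsilon^2+n^2mD^3)$ of [Tuynman, Degenne & Kaufmann 2024] was improved in [Wang 2026] to $\tilde O(nmH_1/\epsilon^2+nmD/\epsilon+nmD\min\{n,D\})$ for general transitions. At $\alpha=1$ our formula replaces the last two terms by $nmD$.

Wang's work is the closest to ours. It also fixes counts after a pilot phase, collects fresh data, and stops on a two-sided certificate. Its guarantees concern one player and average reward.

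**Theorem 3.10 (Main)** *Consider an unknown MDP of finite diameter $D$.*

*(a) Let $T\ge CnmD\ln^3T\,\ln(T/\delta)$. With probability at least $1-\delta$, the data that Algorithm 3.2 collects in $T$ steps yield, for all $\alpha\in[0,1]$ at once and at every state,*
$$J^-_\alpha\le J_\alpha^{\pi_\alpha}\le J^*_\alpha\le J_\alpha^+\le J_\alpha^-+C\sqrt{\frac{nmH_\alpha(1+(1-\alpha)D)\ln T\,\ln(T/\delta)}T}.$$
*In particular $\tilde O(nmD/\epsilon^2)$ steps give $\epsilon$-optimal policies for all discount rates.*

*(b) Given $\alpha,\epsilon,\delta$, and no bound on $D$ or $H_\alpha$, an agent can with probability at least $1-\delta$ stop and return a deterministic $\epsilon$-optimal policy after*
$$\tilde O\Big(nm\Big[D+\frac{H_\alpha(1+(1-\alpha)D)}{\epsilon^2}\Big]\Big)$$
*steps, with computation polynomial in this number. By Theorem 3.9 the number of steps is optimal up to logarithms at every $\alpha$.*

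**Proof:** (a) Theorem 3.5 gives a design with $\kappa\le Cd\ln T/T$, and the condition on $T$ makes $\zeta\kappa D\le1/800$. Apply Theorems 3.7 and 3.8 to the problem and to its mirror image in step 4 of Algorithm 3.3. The mirror image solves (1) with $\max v-v$ in place of $v$. So it has the same $H_\alpha$, and its value is $1-J^*_\alpha$. The failure probabilities add up to $\delta/2+4\cdot\delta/8$. The last sentence follows from (2).

(b) For $j=1,2,\dots$ run both algorithms with budget $2^j$ and confidence parameter $\delta/(2j^2)$. Stop once data are returned and $J^+_\alpha-J^-_\alpha\le\epsilon$ at all states. Theorem 3.7 needs no assumption on the counts, so the answer is correct whichever round gives it. By (a), the procedure stops no later than a round whose budget has the stated order. Equation (4) is a linear program, and the planner takes polynomial time. ■

## 4 Reinforcement Learning in Zero-Sum Stochastic Games

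An opponent who never shows one of his actions can keep the agent from ever identifying a maximin policy. For this reason [Pivazyan & Shoham 2002] ask only for a best response to the play observed. Against a fixed stationary opponent, Theorem 3.10 finds one, with $D$ and $H_\alpha$ taken from the induced MDP. Here we ask for policies that are safe against all opponents, and we let the learner control both players while it explores.

This self-play problem is studied for average reward in [Wei, Hong & Lu 2017]. Let $D'$ bound the expected time the first player needs to reach any state against any given stationary opponent. Their bounds are $\tilde O(D'^2n^2m/\epsilon^2+D'^3n^5m)$ when all policy pairs have hitting times at most $D'$, and $\tilde O(D'n^2m/\epsilon^3)$ under weaker reachability assumptions. Discounted games with a simulator are treated in [Zhang et al. 2020], where the product $m_1m_2$ is shown to be necessary if sampling ignores the rewards. The same holds along a trajectory, now with the navigation factor.

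**Theorem 4.1 (Zero-Sum Lower Bound)** *Take the parameters of Theorem 3.9, with $m_1\ge2$. Suppose an algorithm chooses its $T$ joint actions without seeing the rewards. Suppose also that in every zero-sum SG with these parameters it then returns, with probability at least $7/8$, a stationary policy that guarantees $J^*_\alpha-\epsilon$. Then $T\ge c\,nm_1m_2H(1+(1-\alpha)D)/\epsilon^2$.*

**Proof:** Use the first instance of Theorem 3.9, with an independent secret $a^*(i,j)$ for each cell $i$ and each opponent action $j$. Draw $j^*$ uniformly and replace the reward $r$ by $(r+\mathbf 1\{a_2\ne j^*\})/2$. The shortfall of a wrong action was at most $\omega<1$. So half of the earlier $(g,v)$ solves (1), with saddle points $(a^*(i,j^*),j^*)$ in the cells.

Against $j^*$ the player faces the earlier MDP with halved rewards. With $\omega=6600\epsilon$, the returned policy must give $a^*(i,j^*)$ probability at least $9/10$ at $(i,0)$, on average over $i$. The trajectory is independent of $j^*$. So on average over $i$, the expected number of steps in cell $i$ with $a_2=j^*$ is at most $\rho T/(qkm_2)$. Draw a guess of the secret from the returned policy, and apply the earlier information bound to these steps, with $m_1$ actions and $t=10\rho T/(qkm_2)$. ■

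**Theorem 4.2 (Main)** *Parts (a) and (b) of Theorem 3.10, in terms of $H_\alpha$, hold under self-play in every zero-sum SG of finite diameter, with $m=m_1m_2$. The output is a pair of stationary randomized policies such that*
$$J^-_\alpha\le\inf_\phi J_\alpha^{\pi_\alpha,\phi}\le J^*_\alpha\le\sup_\pi J_\alpha^{\pi,\phi_\alpha}\le J^+_\alpha.$$
*Thus an $\epsilon$-equilibrium is found and certified in $\tilde O(nm[D+Q_\alpha/\epsilon^2])$ steps. If $D'<\infty$, then $\tilde O(nmD'/\epsilon^2)$ steps give $\epsilon$-equilibria for all $\alpha\in[0,1]$ at once.*

**Proof:** Run Algorithm 3.2 on the joint actions. Theorems 3.7 and 3.8 were proved for games, so the proof of Theorem 3.10 applies unchanged.

For the last claim note that $D\le D'$. For $\alpha<1$, fix an optimal stationary policy of the opponent. The player then faces an MDP with diameter at most $D'$ and value $J_\alpha^*$. Hence (2) holds with $D'$ in place of $D$. Limit points as $\alpha\to1$ give a solution of (1) at $\alpha=1$ with the same bound. ■

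## 5 Reinforcement Learning in Common-Payoff Stochastic Games

A common-payoff SG is an MDP over joint actions, so what remains is to make two separate agents act as one learner. We assume that both observe states, joint actions and rewards, and that they number states and actions in the same way. They have no communication channel and no shared randomness. The only random choices in our algorithms are the episode labels, and one agent can announce these through its actions.

**Algorithm 5.1** Both agents know the budget $T$ and break ties in the same way.

1. The first agent that has two or more actions plays one of its first two uniformly at random for $T$ steps.
2. Each agent runs Algorithms 3.2 and 3.3 on the joint actions, with confidence parameter $\delta/n$. It uses the announced bits as labels and plays its own component of each joint action.

**Theorem 5.1 (Main)** *In an unknown common-payoff SG of finite diameter, the agents can with probability at least $1-\delta$ stop together and agree on an $\epsilon$-optimal policy pair after $\tilde O(nm[D+Q_\alpha/\epsilon^2])$ steps. A budget of $\tilde O(nmD/\epsilon^2)$ steps serves all $\alpha\in[0,1]$ at once. Both bounds are optimal up to logarithms, even for a central controller.*

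**Proof:** Every episode takes at least one step, so $T$ bits suffice. The agents have the same inputs and therefore make the same computations.

The state at which step 2 begins may depend on the bits. For each fixed starting state, the failure probability over the bits and the later outcomes is at most $\delta/n$. A union bound over the $n$ states gives Theorem 3.10(a) with at most $2T$ steps, and doubling gives (b). The lower bound is Theorem 3.9 with its actions read as joint actions. For the second bound take $H=1+\min\{D,1/(1-\alpha)\}$, which makes $H(1+(1-\alpha)D)\ge D$. ■

## 6 Summary

We determined, up to logarithms, how long one trajectory must be to yield a policy that is near-optimal from every state, at each discount rate. A single exploration procedure attains the bound for all discount rates, in MDPs and in both classes of games.

Three limits remain. We have not optimized the logarithms. The additive term $nmD$ is proved necessary for deterministic policies. In zero-sum games the upper bound assumes self-play, and the product $m_1m_2$ is proved necessary only for exploration that ignores the rewards.

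## References

- Agarwal, A.; Kakade, S.; and Yang, L. F. 2020. Model-based reinforcement learning with a generative model is minimax optimal. In *Proc. COLT*.
- Al Marjani, A.; Garivier, A.; and Proutiere, A. 2021. Navigating to the best policy in Markov decision processes. In *Proc. NeurIPS*.
- Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. The reusable holdout: Preserving validity in adaptive data analysis. *Science* 349:636–638.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11:1563–1600.
- Li, G.; Yan, Y.; Chen, Y.; and Fan, J. 2024. Minimax-optimal reward-agnostic exploration in reinforcement learning. In *Proc. COLT*.
- Moser, R. A., and Tardos, G. 2010. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57(2).
- Pivazyan, K., and Shoham, Y. 2002. Polynomial-time reinforcement learning of near-optimal policies. In *Proc. AAAI*.
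- Ridel, O., and Cohen, A. 2026. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Shapley, L. S. 1953. Stochastic games. *Proc. National Academy of Sciences* 39:1095–1100.
- Tarbouriech, J.; Pirotta, M.; Valko, M.; and Lazaric, A. 2021. A provably efficient sample collection strategy for reinforcement learning. In *Proc. NeurIPS*.
- Tuynman, A.; Degenne, R.; and Kaufmann, E. 2024. Finding good policies in average-reward Markov decision processes without prior knowledge. In *Proc. NeurIPS*.
- Wang, T. 2026. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- Waudby-Smith, I., and Ramdas, A. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86:1–27.
- Wei, C.-Y.; Hong, Y.-T.; and Lu, C.-J. 2017. Online reinforcement learning in stochastic games. In *Proc. NIPS*.
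- Zhang, K.; Kakade, S.; Başar, T.; and Yang, L. F. 2020. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. In *Proc. NeurIPS*.
- Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. In *Proc. COLT*.
- Zurek, M., and Chen, Y. 2026. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- Zurek, M.; Zamir, G.; and Chen, Y. 2025. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904.
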